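# Tight Limits for Algebraic Matrix Completion with Noisy Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact completion of an $n_1\times n_2$ matrix of rank $r$ when $s$ of its rows receive non-degenerate random noise. The adaptive algorithm of Jafarov (2022) spends on the order of $(n_1+n_2)s$ observations on the noise. We reduce this term to $s^2$, and we prove that $s^2$ is optimal, leading constant included, for efficient algorithms built from arithmetic, determinants and zero tests. The lower bound holds for independent Gaussian noise and assumes that learning parity with noise is hard. We also bound the number of noisy rows that such algorithms can tolerate after seeing the whole matrix. When the clean rows have nearly full rank, we show that finding the noisy rows in this way is as hard as factoring integers.

## 1 Introduction

In noisy matrix completion we observe entries of
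$$N=M+\Delta,$$
where $M$ is an $n_1\times n_2$ matrix of rank $r$ and $\Delta$ is noise. Adaptive algorithms, which choose each observation after seeing the earlier ones, were developed for the noiseless problem by Krishnamurthy and Singh (2013) and Ramazanli and Póczos (2020). Balcan and Zhang (2016) allowed some columns to be drawn from a non-degenerate distribution.

Jafarov (2022) placed such noise in $s$ of the rows. His algorithm recognizes a noisy row by the drop in rank that its deletion causes. The test needs no information about the size or shape of the noise, but it has two costs. His bound on the number of observations contains the term $(n_1+n_2-s)s$, and the test works only when $r+s\le n_2$. We ask how far these two costs can be reduced.

The second question is known as robust subspace recovery. Hardt and Moitra (2013) solve it in polynomial time for points in general position when more than an $r/n_2$ fraction of the rows are clean. Bhaskara et al. (2019) go below this fraction with tensor powers, when the clean rows are numerous and the outliers are randomly perturbed.

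On the negative side, Khachiyan (1995), Hardt and Moitra (2013) and Bhattiprolu et al. (2025) prove hardness for this problem or for the related sparsest vector problem. Their reductions construct the outliers, so they do not cover independent noise with a density. Low-degree lower bounds do apply to random inputs, but Jia and Vijayaraghavan (2026) show that they fail to account for algorithms that search for linear dependences. None of these results concerns the number of adaptive observations.

In this paper we prove lower bounds for *algebraic* algorithms, which compute polynomials in the observed entries and branch on whether they vanish. This class contains the deletion test, the randomized algorithm of Hardt and Moitra, and rank tests on tensor powers of fixed order. The bounds hold for every noise distribution with a density.

Our main result is that the noise costs an efficient algebraic algorithm $(1+o(1))s^2$ observations (Theorems 1 and 4). For example, let $n_1=n_2=n$, $r=n^{0.5}$ and $s=n^{0.8}$. On our instances the earlier bound has order $n^{1.8}$, and exhaustive search needs only $O(n^{1.5})$ observations. The optimum for efficient algebraic algorithms is $(1+o(1))n^{1.6}$. Theorems 5 and 6 limit the number of noisy rows that can be handled at all.

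The lower bounds are conditional on standard cryptographic assumptions, and they do not cover algorithms that freely compare magnitudes. Spectral and convex methods can do better for particular distributions, such as isotropic ones. We leave open whether comparisons help an algorithm that must work for every non-degenerate distribution.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The submatrix of $N$ with rows $R$ and columns $C$ is $N_{R:C}$, and an omitted index set means all rows or all columns. The set of noisy rows is $\Omega$, and the set of clean rows is $S=[n_1]\setminus\Omega$. The clean submatrix $N_{S:}$ has rank $r\ge1$, column space $U$ and row space $V$. We put
$$s=|\Omega|\ge 1,\qquad m=|S|,\qquad a=m-r,\qquad b=n_2-r,\qquad k=s-b,$$
and always assume $a,b\ge1$. Thus $k=r+s-n_2$ is the number of noisy rows in excess of what the deletion test allows.

The sparsity number $\psi(U)$ is the least number of nonzero coordinates of a nonzero vector in $U$. As Jafarov (2022) explains, $\psi(U)\ge2$ is needed to tell clean rows from noisy ones.

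The noise is *non-degenerate* if, given the clean rows, the noisy rows are independent and each lies in any fixed affine hyperplane with probability zero. This property passes to any subset of the columns.

**Generic instances.** In a *generic instance*, $S$ is a uniformly random $m$-subset of $[n_1]$, and $N_{S:}=PQ$ with $P\in\mathbb R^{m\times r}$ and $Q\in\mathbb R^{r\times n_2}$. We require only that $(P,Q,N_{\Omega:})$ has a density given $S$. One example is a product of two Gaussian matrices with independent Gaussian noise added to the rows in $\Omega$. Almost surely $\psi(U)=a+1$ and $\psi(V)=b+1$. The matrix $N$ lies in
$$\mathcal X_S=\{X\in\mathbb R^{n_1\times n_2}:\operatorname{rank}X_{S:}\le r\}.$$

Without a time limit, $(r+1)n_1+rn_2$ observations suffice for these instances. In the first $r+1$ columns, the clean rows are almost surely exactly those that belong to a minimal dependent set of at most $r+1$ rows. It remains to read $r$ independent clean rows.

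**Algebraic algorithms.** An *algebraic algorithm* stores real numbers in registers. In one step it may toss a coin, observe an entry, load $0$ or $1$, add, subtract or multiply two registers, or branch on whether a register is zero. It may take a $j\times j$ determinant in $j^2$ steps. Computation on discrete data, such as indices, is free. In the lower bounds the algorithm knows $r$ and $s$ and has only to output $\Omega$.

Along a run, each register holds an integer polynomial in the observed entries. The run is *$T$-bounded* if it has at most $T$ steps, and each of these polynomials has degree at most $T$ and coefficients whose absolute values sum to at most $2^T$. A polynomial is $T$-bounded if such a computation produces it without branching.

This restriction follows the weak model of Koiran (1997) and excludes long chains of repeated squaring. Ranks of observed submatrices can be computed from minors, and the corresponding linear systems can be solved by Cramer's rule, so both fit with polynomial $T$. Theorem 6 does not need the restriction.

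**Assumptions.** For $0<\delta<1$, the learning parity with noise assumption is as follows.

> **LPN$_\delta$.** Fix an integer $c\ge1$. Let $A\in\mathbb F_2^{\kappa^c\times\kappa}$ and $x\in\mathbb F_2^\kappa$ be uniform, and let $e$ have independent coordinates equal to $1$ with probability $\kappa^{-\delta}$. For all large $\kappa$, no Boolean circuit of size $\kappa^c$ distinguishes $(A,Ax+e)$ from a uniform pair with advantage $\kappa^{-c}$.

The case $\delta=1/2$ goes back to Alekhnovich (2003). Hardness for every $\delta<1$ follows from hardness at the rate $\log^2\kappa/\kappa$, which is used by Brakerski et al. (2018). Our last theorem uses a different assumption.

> **Factoring.** For every $c$ and all large $j$, no circuit of size $j^c$ factors the product of two independent uniform primes below $2^j$ with probability at least $1/4$.

We also use the Schwartz–Zippel lemma. A nonzero polynomial of degree $D$ over an integral domain vanishes with probability at most $D/L$ when its variables are independent and each is uniform on a set of size $L$.

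## 3 Main Results

We begin with the upper bound. The algorithm of Jafarov (2022) reads a whole row and a whole column for each noisy row. We instead run his deletion test on a small working set $W$ of rows, in slightly more than $|W|$ columns. The test supplies a set $G$ of rows certified to be clean. The pivot search of Ramazanli and Póczos (2020) then accepts pivots only in $G$.

**Certify.** Let $K=[\min(n_2,\,r+|W|)]$ and observe $N_{W:K}$. Add to $G$ every row of $W$ whose deletion does not lower the rank of $N_{W:K}$.

**Algorithm** (input: the rank $r$).

1. Set $W=G=R=C=\emptyset$. Observe the columns $J=[r+1]$.
2. For each row $i$, if $N_{i:J}$ lies in the row span of $N_{G:J}$, add $i$ to $G$. Otherwise add $i$ to $W$ and call Certify.
3. While $|R|<r$, observe a uniformly random entry $(i,j)$. If $i\in G\setminus R$, $j\notin C$ and $N_{R\cup\{i\}:C\cup\{j\}}$ is invertible, then observe row $i$ and column $j$, add $i$ to $R$ and $W$, add $j$ to $C$, and call Certify.
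4. Declare the rows outside $G$ noisy. Return $N_{G:C}N_{R:C}^{-1}N_{R:}$ for the others.

**Theorem 1.** *Suppose that the noise is non-degenerate, $\psi(U)\ge2$ and $r+s\le n_2$. With probability at least $1-\epsilon$, the algorithm identifies $\Omega$ and recovers the clean rows from*
$$s^2+O\Big(r(n_1+n_2)+\frac{n_1n_2}{\psi(U)\psi(V)}\Big(r+\log\frac1\epsilon\Big)\Big)$$
*observations. It finds $\Omega$ in a $\mathrm{poly}(n_1,n_2,\log\frac1\epsilon)$-bounded run.*

**Proof.** Almost surely no noisy row enters $G$. In the span test of step 2, the clean rows span at most $r<|J|$ dimensions. In Certify, the rows of $W$ other than a given noisy row span at most $r+|W\cap\Omega|-1<|K|$ dimensions. In both cases the noisy row avoids the span with probability one, and there are only finitely many possible tests.

Next we bound $|W|$. Consider a clean row that enters $W$ in step 2. It can be independent of the earlier clean rows of $W$ at most $r$ times. Otherwise Certify adds it to $G$ and the rank of $N_{G:J}$ increases, which also happens at most $r$ times. Step 3 adds at most $r$ rows. Hence $|W|\le s+3r$, and all calls to Certify together observe at most
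$$(s+3r)(s+4r)=s^2+O(rn_1)$$
distinct entries.

Now consider a moment in step 3 with $\rho=r-|R|\ge1$. The residual
$$Z=N_{S:}-N_{S:C}N_{R:C}^{-1}N_{R:}$$
has rank $\rho$, its columns lie in $U$, and its rows lie in $V$. Given any $\rho-1$ nonzero rows of $Z$, some nonzero vector in its column space vanishes on them. So $Z$ has at least $\psi(U)+\rho-1$ nonzero rows.

Every clean row outside $G$ belongs to $W$ and is outside the span of the other rows of $W$. Since $R\subseteq W\cap G$, there are at most $\rho$ such rows. Therefore at least $\psi(U)-1$ nonzero rows of $Z$ are in $G$, and each has at least $\psi(V)$ nonzero entries.

Each of these entries is an acceptable pivot, because the enlarged determinant equals $\pm Z_{ij}\det N_{R:C}$. A trial thus succeeds with conditional probability at least $p=(\psi(U)-1)\psi(V)/(n_1n_2)$. By the Chernoff bound, $\lceil(2r+8\ln\frac1\epsilon)/p\rceil$ trials give $r$ successes with probability at least $1-\epsilon$.

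At the end the rows in $R$ span $V$, so the last call to Certify places every remaining clean row in $G$. The formula in step 4 is then exact. The fully observed rows and columns cost $O(r(n_1+n_2))$, and every decision is made by testing polynomially many minors. ∎

We turn to the lower bounds. The first step is the generic path argument, as used by Shub and Smale (1995). An algebraic algorithm learns nothing about $S$ until some nonzero polynomial vanishes on its input.

**Lemma 2.** *Suppose that, with probability at least $\beta$ on a generic instance, an algebraic algorithm outputs $\Omega$ within $T$ steps and $q$ observations. Then some nonzero integer polynomial $F$ in at most $q$ entries, computable in $2T+1$ steps, vanishes on $\mathcal X_S$ for at least a*
$$\beta-\binom{n_1}{m}^{-1}$$
*fraction of the sets $S$. If the successful runs are $T$-bounded, then $F$ is $3T^2$-bounded.*

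**Proof.** Stop every run just before it would exceed one of the limits, and fix coins for which the success probability is at least $\beta$. Run the algorithm on a matrix of indeterminates, answering "zero" only when the tested polynomial is identically zero. Let $F$ be the product of the nonzero polynomials tested in this formal run. It satisfies the stated size bounds.

If $F$ does not vanish on $\mathcal X_S$, then $F(N)$ is a nonzero polynomial in $(P,Q,N_{\Omega:})$, so $F(N)\ne0$ almost surely. The actual run then coincides with the formal run, whose output is correct for at most one $S$. ∎

We will turn $F$ into a test for noisy parities. Treating a vanishing polynomial as a distinguisher is the viewpoint of algebraic natural proofs (Forbes et al., 2017; Grochow et al., 2017). Over a large prime field one could simply evaluate $F$ and appeal to an assumption like those of Ishai et al. (2009). Binary instances are more difficult, because $F$ may vanish on every zero-one matrix.

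We lift the binary matrix randomly to the integers and measure the power of two that divides $F$. We also pack several noisy codewords into one vector of polynomials. Related packing is used by Liu et al. (2024) to compare noisy decoding over different finite rings.

**Lemma 3.** *Assume LPN$_\delta$ and fix $c\ge1$. Let $n_1$ be large, let $n_2\le n_1$, and suppose that one of the following holds:*

1. *$k\ge n_1^{1/c}$ and $r\ge a\,n_1k^{-\delta}\log^2n_1$;*
2. *$r\ge n_1^{1/c}$ and $s\ge b\,n_1r^{-\delta}\log^2n_1$.*

*Then no nonzero $n_1^c$-bounded polynomial vanishes on $\mathcal X_S$ for an $n_1^{-c}$ fraction of the sets $S$.*

**Proof.** Suppose that such a polynomial exists for infinitely many $n_1$. Multiply $\lceil n_1^{c+1}\rceil$ copies of it, each with the rows permuted independently at random. For a given $S$, the probability that no copy vanishes on $\mathcal X_S$ is at most $e^{-n_1}$. There are at most $2^{n_1}$ sets, so some nonzero $\mathrm{poly}(n_1)$-bounded $F$ vanishes on every $\mathcal X_S$. Let $D$ be its degree and put $\ell=\lceil\log_2(100D)\rceil=O(\log n_1)$.

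We describe a distinguisher. It receives a uniform binary matrix $A$ and vectors $z_{ij}$, where $0\le j<\ell$. In the *planted* case $z_{ij}=Ax_{ij}+e_{ij}$, with independent secrets and errors. In the *uniform* case the vectors are independent and uniform. It first builds a binary matrix $B$ and a matrix $Y$ over $\mathbb F_2[t]$.

*Under condition 1*, the matrix $A$ has size $(n_1-a)\times k$ and $i\in[a]$. Since $n_1-a-k=n_2$, we can compute $B\in\mathbb F_2^{(n_1-a)\times n_2}$ of rank $n_2$ with $A^\top B=0$. Let row $i$ of $Y$ be $\sum_jt^jz_{ij}^\top B$, and let $X(B,Y)$ consist of $B$ stacked above $Y$.

In the planted case $Y=EB$, where row $i$ of $E$ is $\sum_jt^je_{ij}^\top$. The expected number of nonzero columns of $E$ is at most $a\ell n_1k^{-\delta}=o(r)$. By Markov's inequality there are at most $r$ of them with probability at least $0.99$.

*Under condition 2*, the matrix $A$ has size $n_1\times r$ and $i\in[b]$. Put $B=A$, let column $i$ of $Y$ be $\sum_jt^jz_{ij}$, and let $X(B,Y)=(B\mid Y)$.

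In the planted case $Y=B\Xi+E$, where $\Xi$ and $E$ collect the secrets and errors. The expected number of nonzero rows of $E$ is at most $b\ell n_1r^{-\delta}=o(s)$. So there are at most $s$ of them with probability at least $0.99$.

Under either condition, in the uniform case and given $A$, the entries of $Y$ are independent uniform polynomials of degree less than $\ell$.

*Lifting.* Regard $B$ as a zero-one integer matrix and put $\widetilde B=B+2\Gamma$, where $\Gamma$ has independent uniform entries in $[2^\ell]$. Let $y$ be a matrix of indeterminates with the shape of $Y$. Apply Schwartz–Zippel to one nonzero coefficient of $F$, viewed as a polynomial in $y$. With probability at least $0.99$, the polynomial $F(X(\widetilde B,y))$ is nonzero. On this event write
$$F(X(\widetilde B,y))=2^{v_0}\Phi(y),$$
where $\Phi\in\mathbb Z[y]$ has a nonzero reduction $\overline\Phi$ modulo $2$.

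We claim that $\overline\Phi(Y)=0$ in the planted case, provided that $E$ satisfies the support bound above.

Under condition 1, choose a set $I$ of $r$ columns that contains the support of $E$. For every real $E'$ supported on these columns, the rows of $X(\widetilde B,E'\widetilde B)$ indexed by $I$, together with its last $a$ rows, are $m$ rows of rank at most $r$. Hence $\Phi(E'\widetilde B)=0$ is an identity of integer polynomials in the entries of $E'$. Reduce it modulo $2$ and substitute $E'=E$.

Under condition 2, choose $s$ rows that contain the support of $E$. For every real $\Xi'$ and every real $E'$ supported on these rows, the other $m$ rows of $X(\widetilde B,\widetilde B\Xi'+E')$ have rank at most $r$. This gives the identity $\Phi(\widetilde B\Xi'+E')=0$, which we reduce in the same way. The claim follows.

*The test.* Regard the entries of $Y$ as integer polynomials with zero-one coefficients. Let $v(Y)$ be the largest $v$ such that $2^v$ divides every coefficient of $F(X(\widetilde B,Y))\in\mathbb Z[t]$, with $v(Y)=\infty$ if this polynomial is zero. Because $F$ is polynomially bounded, every register in this evaluation has polynomial degree and bit length. So $v(Y)$ is computed by a Boolean circuit of polynomial size.

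Draw a fresh uniform $Y'$ of the same form, and accept if $v(Y)>v(Y')$.

If $F(X(\widetilde B,y))$ is zero, the test rejects. Otherwise $v(Y)\ge v_0$, with equality exactly when $\overline\Phi(Y)\ne0$. For a uniform argument, Schwartz–Zippel over $\mathbb F_2[t]$ gives equality with probability at least $0.99$. The test therefore accepts with probability at most $0.01$ in the uniform case and at least $0.97$ in the planted case.

Finally, replace the planted vectors by uniform ones, one at a time. There are at most $\ell n_1$ of them, and both kinds can be sampled given $A$. Some step gives a distinguisher for a single vector with advantage at least $0.96/(\ell n_1)$. The dimension of the secret is at least $n_1^{1/c}$, so after fixing the coins we contradict LPN$_\delta$. ∎

We can now show that the term $s^2$ in Theorem 1 cannot be lowered. The idea is that a column is useless for finding $S$ unless almost all of it is read. Lemma 3 then forces the algorithm to read almost $s$ columns in this way.

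**Theorem 4.** *Assume LPN$_\delta$. Fix $\gamma>0$, $0<\theta<1$ and $c\ge1$. Let $s$ be large and*
$$a\,s^{1-\delta+\gamma}\le r\le s.$$
*On a generic instance with any number of columns, every algebraic algorithm has probability less than $s^{-c}$ of outputting $\Omega$ in an $s^c$-bounded run with at most $(1-\theta)s^2$ observations. The same holds after any number of clean zero rows is appended.*

**Proof.** Observations of appended rows can be replaced by the constant $0$, so we may ignore those rows. Then $n_1=r+a+s\le3s$. The hypothesis also gives $a=o(r)$ and $m\ge s^{1-\delta}$.

Suppose that the probability is at least $s^{-c}$, and take $F$ from Lemma 2. Call an entry *used* if $F$ depends on it. Put $\eta=\theta/2$. Call a column *heavy* if it has more than $(1-\eta)n_1$ used entries, and *light* otherwise. At most $(1-2\eta)n_1^2$ entries are used, so the number of heavy columns is at most
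$$d=\lfloor(1-\eta)n_1\rfloor.$$

In a fixed light column, the number of unused entries in the rows $S$ is hypergeometric with mean at least $\eta m$. For large $s$ we have $a\le\eta m/2$. By Hoeffding's inequality, this number is less than $a$ with probability at most $e^{-\eta^2m/2}$.

At most $s^2$ columns contain a used entry, and $\binom{n_1}{m}\ge2^{\min(m,s)}$. Hence at least an $s^{-c}/2$ fraction of the sets $S$ have both of the following properties:

- $F$ vanishes on $\mathcal X_S$;
- every light column has at most $r$ used entries in the rows $S$.

Give the used entries of the light columns values in $\{0,\dots,\deg F\}$ so that the resulting polynomial $F'$ in the heavy columns is nonzero. It is still polynomially bounded.

Fix $S$ with the two properties. Let $X'$ be an assignment to the heavy columns with $X'_{S:}=PQ'$, where every $r$ rows of $P\in\mathbb R^{m\times r}$ are independent. In each light column, the at most $r$ values prescribed in $S$ extend to a vector in the column space of $P$. Entries outside $S$ are unconstrained. So $X'$ and the prescribed values extend to a matrix in $\mathcal X_S$, and $F'(X')=0$. Such matrices $P$ are dense, so $F'$ vanishes whenever $\operatorname{rank}X'_{S:}\le r$.

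Regard $F'$ as a polynomial on $n_1\times d$ matrices, adding unused columns if necessary. For this width the excess is $k=n_1-a-d\ge\eta n_1/2$, and
$$a\,n_1k^{-\delta}\log^2n_1=O\big(a\,s^{1-\delta}\log^2s\big)=o(r).$$
Condition 1 of Lemma 3 holds, with a larger constant $c$. This is a contradiction. ∎

Appending zero rows changes neither sparsity number, and it lets the noisy rows be a vanishing fraction of all rows. Consider these instances with independent Gaussian noise, $r+s\le n_2$ and $r(n_1+n_2)=o(s^2)$. For fixed $\epsilon$, Theorem 1 uses $(1+o(1))s^2$ observations, so the two bounds match. The example in the introduction has $a=1$ and needs only LPN$_{1/2}$.

We next ask whether the condition $r+s\le n_2$, that is $k\le0$, can be relaxed when all entries are available. The condition $m/n_1>r/n_2$ of Hardt and Moitra (2013) rearranges to
$$k<\frac{ab}{r}=\max(a,b)\cdot\frac{\min(a,b)}{r}.$$
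The following theorem gives hardness when the factor $\max(a,b)$ is replaced by $n_1^{1+\gamma}$.

**Theorem 5.** *Fix $0<\gamma<1$ and $c\ge1$, and assume LPN$_{1-\gamma/2}$. Let $n_1$ be large and*
$$k\ge n_1^{1+\gamma}\cdot\frac{\min(a,b)}{r}.$$
*On a generic instance, every algebraic algorithm has probability less than $n_1^{-c}$ of outputting $\Omega$ in an $n_1^c$-bounded run.*

**Proof.** The hypothesis gives $r\ge n_1^\gamma$, $s\ge k\ge n_1^\gamma$ and $n_2\le n_1$. In particular $\binom{n_1}{m}$ is superpolynomial. By Lemma 2, a successful algorithm gives a nonzero polynomially bounded $F$ that vanishes on $\mathcal X_S$ for an inverse polynomial fraction of the sets $S$.

Put $\delta=1-\gamma/2$. If $a\le b$, then
$$r\ge a\,n_1^{1+\gamma}/k\ge a\,n_1^{1+\gamma/2}k^{-\delta},$$
which gives condition 1 of Lemma 3. If $b\le a$, then
$$s\ge b\,n_1^{1+\gamma}/r\ge b\,n_1^{1+\gamma/2}r^{-\delta},$$
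which gives condition 2. In either case $F$ cannot exist. ∎

Two cases show how sharp this is, assuming LPN$_\delta$ for all $\delta<1$.

- For $r=n_2/2$ and $\psi(U)=2$, the deletion test tolerates $n_2/2$ noisy rows. No polynomially bounded algebraic algorithm tolerates $n_2/2+n_2^{0.01}$.
- For $r=n_2-1$ and $n_1=n_2^{10}$, Hardt and Moitra tolerate any fraction of noisy rows below $1/n_2$. The fraction $n_2^{-0.99}$ is already hard.

The theorem says nothing when both $a$ and $b$ are of order $r$ or larger.

Our last result replaces the decoding assumption by factoring and allows polynomials of any degree. The idea is that, modulo every small prime, a random integer matrix has some $m$ rows of rank at most $r$. A single nonzero value of $F$ is then divisible by all these primes. The link between such multiples and factoring is known from Lipton (1994), Shub and Smale (1995) and Cheng (2004).

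**Theorem 6.** *Assume Factoring, and fix $\gamma>0$ and $c\ge1$. Let $n_1$ be large, put $u=\min(m,s)$, and suppose that*
$$u\ge n_1^\gamma\,ab.$$
*On a generic instance, every algebraic algorithm has probability less than $2^{-u/16}$ of outputting $\Omega$ within $n_1^c$ steps.*

**Proof.** Suppose otherwise for infinitely many $n_1$, and take $F$ from Lemma 2. Since $\binom{n_1}{m}\ge2^u$, it vanishes on $\mathcal X_S$ for at least a $2^{-u/16-1}$ fraction of the sets $S$. Determinants have division-free circuits of polynomial size (Berkowitz, 1984). So $F$ is computed by $T=\mathrm{poly}(n_1)$ ring operations and has degree at most $2^T$.

If $F$ vanishes on $\mathcal X_S$, substituting $X_{S:}=PQ$ gives an identity of integer polynomials. Hence $F$ also vanishes on every matrix over $\mathbb F_p$ whose rows in $S$ have rank at most $r$, for every prime $p$.

Put $\lambda=\lfloor u/(60ab)\rfloor$ and $L=2^{\lambda(ab+2)}\le2^{u/20}$.

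*A family of sets.* Fix $u$ disjoint pairs of rows and $m-u$ further rows. A binary word of length $u$ defines an $m$-set, consisting of the further rows and one row from each pair. The Gilbert–Varshamov bound gives at least $2^{u/8}$ words at pairwise distance at least $u/4$.

After a random permutation of the rows, $F$ vanishes on $\mathcal X_S$ for at least $2^{u/16-1}\ge L$ of these sets in expectation. We may therefore fix a family $\mathcal F$ of $L$ sets on which it vanishes and for which
$$|S\cap S'|\le m-u/4\le r-u/5\qquad(S\ne S').$$

*Matrices modulo a small prime.* Let $p<2^\lambda$ be prime. Let $X=(B\mid Y)$ be uniform over $\mathbb F_p$, where $B$ has $r$ columns and $Y$ has $b$ columns. Any $j\le r$ given rows of $B$ are dependent with probability at most $p^{j-r}$. So, except with probability $L^22^{-u/5}\le2^{-2\lambda}$, the rows of $B$ in $S\cap S'$ are independent for all distinct $S,S'\in\mathcal F$. Fix such a $B$.

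For each $S\in\mathcal F$, choose an $a$-dimensional space $H_S$ of row vectors that are supported on $S$ and annihilate $B$. It exists because $|S|=r+a$. The event $H_SY=0$ has probability $p^{-ab}$ and implies $\operatorname{rank}X_{S:}\le r$.

Our choice of $B$ gives $H_S\cap H_{S'}=0$, so these events are pairwise independent. By Chebyshev's inequality, the probability that none occurs is at most $p^{ab}/L\le2^{-2\lambda}$. In total, $F(X)=0$ with probability at least $1-2\cdot2^{-2\lambda}$.

*One integer for all small primes.* Now draw the entries of $X$ uniformly from $[2^w]$, where $w=T+3\lambda+\lceil\log_2(n_1n_2)\rceil+1$. Modulo each prime $p<2^\lambda$, this matrix is within total variation distance $2^{-2\lambda}$ of uniform. Hence all these primes divide $F(X)$ with probability at least $1-3\cdot2^{-\lambda}$. By Schwartz–Zippel, $F(X)\ne0$ with probability at least $1/2$.

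Fix $X$ with both properties and let $\zeta=F(X)$. Since $n_2\le n_1$, this integer can be computed from $1$ by $\tau=\mathrm{poly}(n_1)$ ring operations, where we may take $\tau\ge\lambda$. Thus $|\zeta|\le2^{2^\tau}$, and $\zeta$ has at most $2^\tau$ prime divisors.

*Factoring.* Let $\varphi(j)$ be the fraction of the primes below $2^j$ that divide $\zeta$. We have $\varphi(\lambda)=1$, and the prime number theorem gives $\varphi(2\tau)\le1/2$. Let $j>\lambda$ be the first index with $\varphi(j)\le1/2$. At least a third of the primes below $2^j$ are below $2^{j-1}$, so $\varphi(j)\ge1/6$.

For independent uniform primes $p,q<2^j$, exactly one divides $\zeta$ with probability
$$2\varphi(j)(1-\varphi(j))\ge5/18>1/4.$$
Given $pq$, compute $\zeta$ modulo $pq$ and take the greatest common divisor with $pq$. On this event the result is a prime factor. Since $j>\lambda\ge n_1^\gamma/60-1$, the circuit has size polynomial in $j$. This contradicts Factoring. ∎

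For example, Theorem 6 applies to $r=n_2-1$, $m=n_2$ and only $s=n_2^{0.01}$ noisy rows. It also covers division, by storing numerators and denominators separately. Finally, it rules out algorithms that succeed with probability $1/2$ using up to $u/16-2$ order comparisons, since the outcomes of those comparisons can be guessed.
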